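# THE EXACT WORST-CASE DURATION OF FICTITIOUS PLAY AT SMALL OUTAGE IN THE OR INTERFERENCE GAME, AND AN ASYMPTOTICALLY OPTIMAL LEARNING RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how long a user of the OR interference channel must observe an unknown stationary opponent so that a rate loss of $\Delta$ or more has probability at most $\delta$. First, we solve the worst-case problem for fictitious play. With $c=\log 2-h(1/e)$, where $h$ is the binary entropy, the required duration is exactly $\lceil \log\delta/\log(1-\Delta/c)\rceil$ for all $\Delta<c$ and $\delta\le 1/10$. Next, we consider arbitrary learning rules in any game whose utility is continuous and concave in a bounded scalar action. If the reciprocal mixability constant $c_*$ is positive and finite, then $\lceil c_*\log(2/\delta)/\Delta\rceil$ observations suffice, and the constant $c_*$ is optimal as $\Delta,\delta\to0$. For the OR channel $c/c_*\approx3.28$, so fictitious play is suboptimal by this factor. Finally, we treat bounded-memory opponents under training schedules fixed in advance.

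***Index Terms*—** Learning in games, OR interference channel, sample complexity, mixability

## 1. INTRODUCTION

A user who shares a channel with an unknown opponent has to trade observation time against rate. Su and van der Schaar [1] quantified this trade-off for fictitious play on the OR channel. For an opponent with $K$ actions, their main result bounds the learning duration by the least $n$ with

$$\binom{n+K-1}{K-1}e^{-nD}\le\delta, \tag{1}$$

where $D$ is a Kullback-Leibler (KL) radius computed from the opponent's true strategy. Later concentration inequalities [2][3] reduce such bounds to order $(K+\log(1/\delta))/D$. Fictitious play is also a form of empirical risk minimization. For mixable or exp-concave problems with a scalar action, the theory of fast rates [4][5] gives durations of order $\log(1/\delta)/\Delta$, up to constants and logarithmic factors. To our knowledge, neither the duration itself nor its optimal leading constant has been determined.

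This paper replaces these estimates by matching upper and lower bounds, which involve neither $K$ nor the unknown strategy. There are two main results.

- **Proposition 5** gives the exact worst-case duration of fictitious play on the OR channel for $\delta\le1/10$.
- **Proposition 6** concerns games with a continuous concave utility on an interval. As $\Delta,\delta\to0$, the best worst-case duration among all rules is asymptotic to $c_*\log(1/\delta)/\Delta$, where $1/c_*\in(0,\infty)$ is the mixability constant [6][7]. Proposition 7 computes $c_*$ for the OR channel.

The optimal rule minimizes the worst loss over a KL ball. Rules of this kind, and their large-deviation optimality, are studied in [8][9]. Reducing a scalar problem to its hardest pair of distributions is an idea of Donoho and Liu [10]. Our finite-sample analysis also uses a recent inequality of Ming et al. [11]. What we add is the identification of the constant with mixability. The scalar assumption matters: when a distribution on $d$ points is estimated under logarithmic loss, $\log(1/\delta)$ carries an extra factor of order $\log d$ [12].

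## 2. SYSTEM MODEL

We use the model of [1]. The user sends 0 with probability $x$, the opponent sends 0 with probability $t$, and the output is the OR of the two bits. Treating interference as noise, the user obtains the rate

$$R(x,t)=h(xt)-x\,h(t),\qquad x,t\in[0,1].$$

Logarithms are natural. More generally, a *concave game* consists of a compact interval of actions $x$, an arbitrary set of opponent actions $t$, and a utility $R(x,t)$ that is continuous and concave in $x$.

A *stationary opponent* is a probability mass function (pmf) $g$ with finite support. The support is arbitrary and unknown to the user. Define the expected utility, its maximum, and the performance loss by

$$U_g(x)=\mathbb E_gR(x,t),\qquad V(g)=\max_xU_g(x),\qquad L_g(x)=V(g)-U_g(x).$$

The user observes independent actions $t_1,\dots,t_n\sim g$, with empirical pmf $\gamma^n$. A *learning rule*, possibly randomized, then selects an action $\hat x$. An *outage* is the event $L_g(\hat x)\ge\Delta$. Throughout, $\Delta>0$ and $0<\delta<1$.

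The *duration* of a rule is the least $n\ge1$ for which the outage probability is at most $\delta$ against every $g$. We write $N_{\rm FP}(\Delta,\delta)$ for the duration of fictitious play and $N_*(\Delta,\delta)$ for the minimum over all rules.

## 3. LEARNING IN INTERFERENCE GAMES

Sections 3.1 and 3.2 analyze fictitious play on the OR channel. Section 3.3 optimizes the learning rule, and Section 3.4 allows the opponent to have memory.

### 3.1. Fictitious Play

Fictitious play selects a maximizer $x_{\gamma^n}$ of $U_{\gamma^n}$. Its behavior is governed by the derivatives

$$\psi=\partial_xR=t\log\frac{1-xt}{x}+(1-t)\log(1-t),\qquad H=-\partial_x\psi=\frac{t}{x(1-xt)}.$$

Put $\alpha(x)=1+\log x$ and $\ell(x)=\log\frac{1-x}{x}$. Expanding the logarithms gives

$$\psi(x,t)=-\alpha t+\sum_{j\ge1}b_j(x)\,t^{j+1},\qquad b_j(x)=\frac1j\Big(\frac1{j+1}-x^j\Big). \tag{2}$$

On $[1/e,1/2]$, the quantities $\alpha$, $\ell$ and $b_j$ are nonnegative, and $\sum_jb_j=\alpha+\ell\le1$. Subscripts 1 and 2 on $\alpha,\ell,\psi$ will denote evaluation at $x_1$ and $x_2$.

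**Proposition 1:** Let $t\in[0,1]$, and let $x$ and $x_1<x_2$ lie in $[1/e,1/2]$. Then

(a) $-\alpha t\le\psi\le t^2\ell$ and $H\ge t^2/(x(1-x))$;

(b) $\alpha_2\psi_1\ge\alpha_1\psi_2$ and $\ell_2\psi_1\ge\ell_1\psi_2$;

(c) $\psi\ge-0.6\,\alpha$, and hence $|\psi|\le B(x):=\max\{\ell(x),0.185\}$.

*Proof:* (a) The bounds on $\psi$ follow from (2). The bound on $H$ follows from $1-x-t(1-xt)=(1-t)(1-x-xt)\ge0$.

(b) On the open interval, $\psi/\alpha=-t+\sum_jb_jt^{j+1}/\alpha$ is nonincreasing in $x$. So is $\psi/\ell$, because (a) gives

$$\ell^2\,\partial_x(\psi/\ell)=-H\ell+\frac{\psi}{x(1-x)}\le0.$$

Continuity covers the endpoints.

(c) By (b) it suffices to take $x=1/2$, where $0.184<0.6\alpha<0.185$. For $t\le0.6$, use (a). By (2), $\psi(1/2,\cdot)$ is convex. At $t=3/4$ its value exceeds $-0.1793$ and its slope is $\log5-1.6\in(0,0.01)$. The tangent line therefore gives $\psi(1/2,t)>-0.181$ for $t\ge0.6$. ■

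By (a), $U_g'(1/e)\ge0\ge U_g'(1/2)$. Unless $g$ is the point mass at 0, there is thus a unique best response $y$. It satisfies $\mathbb E_g\psi(y,t)=0$ and lies in $[1/e,1/2]$, the familiar range for the Z-channel. Against the point mass at 0 every action is optimal, and we let fictitious play use any fixed action in $[1/e,1/2]$. That opponent causes no outage and is excluded from the analysis of fictitious play.

Let $x_-\in[1/e,y)$ and $x_+\in(y,1/2]$ solve $L_g(x)=\Delta$, when such points exist. The outage event is

$$\{x_{\gamma^n}\le x_-\}\cup\{x_{\gamma^n}\ge x_+\}, \tag{3}$$

where a missing threshold contributes the empty set. Together with a classical inequality, this already sharpens (1) for each opponent.

**Proposition 2:** Let $D_g=\inf\{D(\gamma\|g):L_g(x_\gamma)\ge\Delta\}$. The outage probability of fictitious play is at most $2e^{-nD_g}$.

*Proof:* The pmfs with $x_\gamma\le x_-$ form the set $\{\gamma:U'_\gamma(x_-)\le0\}$, possibly with one vertex of the simplex removed. This set is convex, and the same holds for $x_+$. For a convex set $C$ of pmfs on a finite alphabet, Csiszár [13] proved that $\Pr(\gamma^n\in C)\le\exp(-n\inf_{\gamma\in C}D(\gamma\|g))$. Apply this to both sets. ■

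Any KL radius that excludes outage is at most $D_g$, so the binomial factor in (1) can be replaced by 2. The resulting bound still depends on the unknown $g$. We now remove both this dependence and the factor 2.

### 3.2. Stationary Opponent

The argument has three steps. We bound each event in (3) through a single ratio, estimate that ratio, and then exhibit a worst-case family of opponents.

*1) One-Sided Outage Probability*

Fix $x\in[1/e,1/2]$ with $x\ne y$, and let $x_1<x_2$ be the points $x,y$ in increasing order. Set

$$k=\frac{\ell_1-\ell_2}{\alpha_2-\alpha_1},\qquad T=\ell_1+k\alpha_1=\ell_2+k\alpha_2.$$

Define $0\le\phi_1<\phi_2\le\pi/2$ by $\ell_i=T\cos^2\phi_i$, so that $k\alpha_i=T\sin^2\phi_i$. Since $d\ell/d\alpha=-1/(1-x)$, we have

$$k\le\frac1{1-x_2}\le2,\qquad T\le\ell_1+2\alpha_1=2+\log\big(x_1(1-x_1)\big)<0.614. \tag{4}$$

Let $\omega(s)=1/(4\cosh^2(s/2))$, so that $\omega(\ell(x))=x(1-x)$. Let $\kappa(s)=\int_0^1\tau\,\omega(\tau s)\,d\tau$. Both functions decrease on $s\ge0$, we have $\kappa\le1/8$, and

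$$\ell^2\kappa(\ell)=\int_0^\ell s\,\omega(s)\,ds=\log2-h(x). \tag{5}$$

Finally, define

$$G=\sigma\,B(x)\,T\sin^2(\phi_1+\phi_2),\qquad 
\sigma=\begin{cases}\kappa(\ell(x)),&x<y,\\[2pt] \dfrac{x(1-x)}{1+(ex)^{-1/2}},&x>y.\end{cases}$$

**Proposition 3:** We have $L_g(x)\le G$ and

$$\Pr\big((x_{\gamma^n}-x)(y-x)\le0\big)\le\big(1-L_g(x)/G\big)^n.$$

*Proof:* Put $Z(t)=\operatorname{sgn}(y-x)\,\psi(x,t)$. By concavity, the event implies $\sum_jZ(t_j)\le0$. With $\bar H(w)=\mathbb E_gH(w,t)$, the identity $U_g'(y)=0$ gives

$$\mu:=\mathbb E_gZ=\int_{x_1}^{x_2}\bar H(w)\,dw>0,\qquad L_g(x)=\int_{x_1}^{x_2}|w-x|\,\bar H(w)\,dw. \tag{6}$$

Let $m_\pm=\mathbb E_gZ^\pm$ be the means of the positive and negative parts of $Z$, and let $\theta=\alpha_1\ell_2/(\alpha_2\ell_1)\in[0,1)$. By Proposition 1(b), both $Z$ and $\theta Z$ are at least $(\alpha_1/\alpha_2)\psi_2$ if $x<y$, and both are at least $-(\ell_2/\ell_1)\psi_1$ if $x>y$. In each case the lower bound has mean zero. Since $\min\{Z,\theta Z\}=\theta Z^+-Z^-$, it follows that $m_-\le\theta m_+$.

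Write $B=B(x)$. For $0<s<1$, convexity and $|Z|\le B$ give

$$\mathbb E_g\,s^{Z/B}\le1-(1-s)\frac{m_+}{B}+(s^{-1}-1)\frac{m_-}{B}.$$

Take $s=\sqrt{m_-/m_+}\le\sqrt\theta$, or let $s\downarrow0$ if $m_-=0$. The right side becomes $1-\frac\mu B\frac{1-s}{1+s}$. Markov's inequality then bounds the probability by $(1-J)^n$, where

$$J=\frac\mu B\cdot\frac{1-\sqrt\theta}{1+\sqrt\theta}=\frac\mu B\cdot\frac{\sin(\phi_2-\phi_1)}{\sin(\phi_1+\phi_2)}=\frac{\mu(\ell_1-\ell_2)}{BT\sin^2(\phi_1+\phi_2)}.$$

Note that $J\le1$. It remains to prove $L_g(x)/\mu\le\sigma(\ell_1-\ell_2)$, which gives $J\ge L_g(x)/G$. By (6), $L_g(x)/\mu$ is the mean of $|w-x|$ on $[x_1,x_2]$ under the weight $\bar H$.

Suppose $x<y$. The function $w(1-w)\bar H(w)$ is nonincreasing. By Chebyshev's association inequality, replacing the weight by $1/(w(1-w))$ can only increase the mean of $w-x$. Substituting $s=\ell(w)$, we obtain

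$$\frac{L_g(x)}\mu\le\frac{\int_{\ell_2}^{\ell_1}(s-\ell_2)\,\omega(s)\,ds}{\ell_1-\ell_2}=(\ell_1-\ell_2)\int_0^1\tau\,\omega\big(\tau\ell_1+(1-\tau)\ell_2\big)\,d\tau\le(\ell_1-\ell_2)\kappa(\ell_1).$$

Suppose $x>y$. Now $w\bar H(w)$ is nondecreasing, so comparison with the weight $1/w$ gives

$$\frac{L_g(x)}\mu\le x_2-\frac{x_2-x_1}{\log(x_2/x_1)}\le x_2-\sqrt{x_1x_2}=\frac{x_2-x_1}{1+\sqrt{x_1/x_2}}.$$

To finish, use $x_1\ge1/e$ and $x_2-x_1\le x_2(1-x_2)(\ell_1-\ell_2)$. ■

*2) Bounds on the Ratio $G$*

Let

$$c=\log2-h(1/e)=0.0353297\ldots$$

The next result shows that $G$ never exceeds $c$, and is smaller by a fixed factor whenever both events in (3) are present.

**Proposition 4:**

(a) If $x<y$, then $G\le c$.

(b) If $x<y$ and $L_g(x)\le L_g(1/2)$, then $G\le6c/7$.

(c) If $x>y$, then $G\le2c/3$.

*Proof:* We use $6c/7>0.0302$ and $2c/3>0.0235$.

(a) If $\ell(x)<0.185$, then $G\le0.185\cdot0.614/8<0.015$, which settles both (a) and (b). Otherwise $B=\ell$, and (4) gives

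$$G\le f(x):=\kappa(\ell)\,\ell\,(\ell+2\alpha).$$

By (5), together with $\omega(\ell)>0.23$, $\kappa\le 1/8$ and $1-2x<0.27$,

$$\frac{d\log f}{d\ell}=\frac{\omega(\ell)/\kappa(\ell)-1}{\ell}-\frac{1-2x}{\ell+2\alpha}\ge\frac{0.84-0.27}{\ell}>0.$$

Hence $f$ decreases in $x$, and $f(1/e)=c$ by (5).

(b) At $x=0.395$ we have $\ell<0.4264$, $\kappa(\ell)<0.1223$, $\ell+2\alpha<0.5687$ and $\ell+1.81\alpha<0.5551$. For $x\ge0.395$ it follows that $G\le f(0.395)<0.0297$.

Now let $x<0.395$. Since $\bar H$ is nonincreasing on $(0,1/2]$, (6) yields

$$\tfrac12\bar H(y)(y-x)^2\le L_g(x)\le L_g(1/2)\le\tfrac12\bar H(y)(1/2-y)^2.$$

Thus $y\le(x+1/2)/2\le0.4475$, and $k<1.81$ by (4). The function $\ell+1.81\alpha$ increases on $[1/e,0.395]$, so $T<0.5551$. Also $\ell_2\ge\ell(0.4475)>0.2107$, which gives $\sin\phi_2<0.7877$. Therefore

$$\cos^2\phi_1\sin^2(\phi_1+\phi_2)=\tfrac14\big(\sin(2\phi_1+\phi_2)+\sin\phi_2\big)^2<0.799.$$

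Since $B=T\cos^2\phi_1$ and $\sigma<0.1223$, we get $G<0.1223\cdot0.5551^2\cdot0.799<0.0302$.

(c) Here $\sigma$ increases with $x$. If $x\ge0.43$, then $\sigma<0.1346$ and $B<0.2819$, so $G<0.1346\cdot0.2819\cdot0.614<0.0235$.

If $x<0.43$, then $\sigma<0.1274$ and $B=\ell_2=T\cos^2\phi_2$. The function $\ell+\alpha/0.57$ increases on $[1/e,0.43]$, so (4) gives $T\le\ell_2+\alpha_2/0.57<0.5556$. Moreover,

$$\cos^2\phi_2\sin^2(\phi_1+\phi_2)\le16/27.$$

Indeed, for $\phi_2\ge\pi/4$ the left side is at most $1/2$. For $\phi_2<\pi/4$ it is at most $4\sin^2\phi_2\cos^4\phi_2\le16/27$. Hence $G<0.1274\cdot0.5556^2\cdot16/27<0.0235$. ■

*3) Exact Learning Duration*

**Proposition 5:** On the OR channel, let $0<\Delta<c$, $n\ge1$ and $\rho=(1-\Delta/c)^n$. Then

$$\sup_g\Pr\big(L_g(x_{\gamma^n})\ge\Delta\big)\ge\rho,$$

with equality whenever $\rho\le1/10$. Consequently, for all $\delta\le1/10$,

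$$\boxed{N_{\rm FP}(\Delta,\delta)=\left\lceil\frac{\log\delta}{\log(1-\Delta/c)}\right\rceil.} \tag{7}$$

*Proof:* For the upper bound, apply Propositions 3 and 4 at the thresholds in (3). Use the inequality $1-az\le(1-z)^a$, valid for $a\ge1$ and $0\le z\le1$.

If at most one threshold exists, the outage probability is at most $\rho$. If both exist, then $L_g(x_-)=\Delta\le L_g(1/2)$, so parts (b) and (c) of Proposition 4 apply. For $\rho\le1/10$, the outage probability is then at most

$$\rho^{7/6}+\rho^{3/2}\le\big(10^{-1/6}+10^{-1/2}\big)\rho<\rho.$$

For the lower bound, fix $w\in(\Delta/c,1)$. Let the opponent play $t=1$ with probability $w$ and $t=\varepsilon>0$ otherwise. With probability $(1-w)^n$, every observation equals $\varepsilon$. The user then plays the root $x_\varepsilon$ of $\psi(\cdot,\varepsilon)$. By (2), $0\le\alpha(x_\varepsilon)\le\varepsilon$, so $x_\varepsilon\to1/e$ as $\varepsilon\to0$.

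Since $R(x,1)=h(x)$ and $R(\cdot,\varepsilon)\to0$ uniformly, the loss of $x_\varepsilon$ tends to $wc>\Delta$. For small $\varepsilon$, the outage probability is therefore at least $(1-w)^n$. Now let $w\downarrow\Delta/c$.

Thus, for $\delta\le1/10$, $n$ observations suffice if and only if $\rho\le\delta$. This is (7). ■

*Remark 1:* The hardest opponents need only two actions. They are silent on rare occasions and otherwise jam almost completely. Fictitious play fails when it has not yet seen a silent period.

*Remark 2:* Equality cannot hold for all $\rho$. Take $n=1$ and $g$ uniform on $\{1/2,1\}$. Neither possible empirical best response equals $y$, so the outage probability is 1 for small $\Delta$. We do not claim that $1/10$ is the largest admissible threshold.

### 3.3. Optimal Learning Rule

Remark 1 suggests that the user should hedge against actions it has not yet observed. We develop this idea for an arbitrary concave game. Let $\mathcal H(g)$ be the Shannon entropy, and define

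$$c_*=\min\{C\ge0:\ g\mapsto V(g)+C\,\mathcal H(g)\text{ is concave}\}, \tag{8}$$

with $c_*=\infty$ if no such $C$ exists. This is the Bayes-risk form [7] of the reciprocal of Vovk's mixability constant [6]. Only definition (8) is used below.

For $r>0$, the *robust rule* selects the smallest action

$$\hat x\in\arg\min_x\ \sup_{g'\in\mathcal B}L_{g'}(x),\qquad \mathcal B=\{g':D(\gamma^n\|g')\le r\}.$$

The pmfs in $\mathcal B$ may give mass to unobserved actions. The minimum exists by lower semicontinuity.

We need two published inequalities. First, let $p,q\ge0$, $\lambda\in[0,1]$ and $m=\lambda p+(1-\lambda)q$. The two-point logarithmic Sobolev inequality [14, Theorem A.2] gives

$$\lambda p\log p+(1-\lambda)q\log q-m\log m\le\tfrac12(\sqrt p-\sqrt q)^2. \tag{9}$$

Its sharp constant is $\lambda(1-\lambda)$ divided by the logarithmic mean of $\lambda$ and $1-\lambda$, which is at most $\sqrt{\lambda(1-\lambda)}\le1/2$.

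Second, let $M_1,\dots,M_n$ be independent and nonnegative, with means at most 1. By [11, Theorem 3.3], for all $a>0$,

$$\Pr\Big(\max_{0\le\lambda\le1}\prod_{j=1}^n(1-\lambda+\lambda M_j)\ge a\Big)\le\frac1a. \tag{10}$$

**Proposition 6:** Consider a concave game with $0<c_*<\infty$. For every $g$, $n$ and $r$, the robust rule satisfies

$$\Pr\big(L_g(\hat x)>c_*(1-e^{-r})\big)\le2e^{-nr}. \tag{11}$$

Hence $N_*(\Delta,\delta)\le\lceil c_*\log(2/\delta)/\Delta\rceil$ for all $\Delta$ and $\delta$. Moreover,

$$\boxed{\lim_{(\Delta,\delta)\to(0,0)}\frac{\Delta\,N_*(\Delta,\delta)}{\log(1/\delta)}=c_*.} \tag{12}$$

The limit (12) also holds when $c_*=\infty$.

*Proof:* Write $\Delta_r=c_*(1-e^{-r})$.

*One action is good for the whole ball.* Take $g_1,g_2\in\mathcal B$. By Jensen's inequality,

$$\sum_t\sqrt{g_1g_2}\ \ge\ \mathbb E_{\gamma^n}\frac{\sqrt{g_1g_2}}{\gamma^n}\ \ge\ \exp\Big(-\tfrac12D(\gamma^n\|g_1)-\tfrac12D(\gamma^n\|g_2)\Big)\ge e^{-r}.$$

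Put $g_\lambda=\lambda g_1+(1-\lambda)g_2$. Applying the minimax theorem, then (8), and then (9) gives

$$\begin{aligned}
\min_x\max\{L_{g_1}(x),L_{g_2}(x)\}&=\max_\lambda\big[\lambda V(g_1)+(1-\lambda)V(g_2)-V(g_\lambda)\big]\\
&\le c_*\max_\lambda\big[\mathcal H(g_\lambda)-\lambda\mathcal H(g_1)-(1-\lambda)\mathcal H(g_2)\big]\\
&\le c_*\Big(1-\sum_t\sqrt{g_1g_2}\Big)\le\Delta_r.
\end{aligned}$$

The compact intervals $\{x:L_{g'}(x)\le\Delta_r\}$, $g'\in\mathcal B$, therefore intersect pairwise, so they have a common point. It follows that $L_{g'}(\hat x)\le\Delta_r$ for all $g'\in\mathcal B$.

*That action is good for the true opponent.* The ball need not contain $g$, so we compare only one expectation on each side of a best response $y$ to $g$. Fix $x'>y$ with $L_g(x')>\Delta_r$. Put $W(t)=R(y,t)-R(x',t)$, so that $\mathbb E_gW>\Delta_r$. On the event $\hat x\ge x'$, concavity gives, for every $g'\in\mathcal B$,

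$$U_{g'}(x')\ge\min\{U_{g'}(y),U_{g'}(\hat x)\}\ge U_{g'}(y)-\Delta_r,\qquad\text{so}\qquad \mathbb E_{g'}W\le\Delta_r. \tag{13}$$

If $W$ is constant on the support of $g$, then $g'=\gamma^n$ violates (13), and the event is impossible. Otherwise, let $t^*$ maximize $W$ on that support and put

$$M(t)=\frac{W(t^*)-W(t)}{W(t^*)-\mathbb E_gW}.$$

Under $g$, the variable $M$ is nonnegative and has mean 1.

We now use the duality argument of [15]. Let $\lambda\in[0,1]$ maximize $\mathbb E_{\gamma^n}\log(1-\lambda+\lambda M)$, and set $Q=1-\lambda+\lambda M$. The first-order conditions in the directions of 0 and 1 read

$$\mathbb E_{\gamma^n}[1/Q]\le1,\qquad \mathbb E_{\gamma^n}[M/Q]\le1.$$

Form a pmf $g'$ by giving mass $\gamma^n(t)/Q(t)$ to each observed $t$ and adding the remaining mass at $t^*$. Then $\mathbb E_{g'}M\le1$, that is, $\mathbb E_{g'}W\ge\mathbb E_gW$. By (13), $g'\notin\mathcal B$, so

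$$r<D(\gamma^n\|g')\le\mathbb E_{\gamma^n}\log Q.$$

Inequality (10) now gives $\Pr(\hat x\ge x')\le e^{-nr}$.

The action $\hat x$ takes finitely many values. Choose $x'$ to be the smallest of them that exceeds $y$ and has loss above $\Delta_r$, if there is one. The symmetric argument on the left of $y$ completes the proof of (11). Taking $r=\log(2/\delta)/n$ and using $\Delta_r<c_*r$ gives the bound on $N_*$.

*No rule has a smaller constant.* Let $0<C<c_*$. There is a segment of pmfs on which $V+C\mathcal H$ falls below its chord. Let $g$ minimize the difference between the function and the chord. This point is interior to the segment.

Write the nearby points of the segment as $g_\pm=g(1\pm\varepsilon z)$, where $\mathbb E_gz=0$ and $\mathbb E_gz^2=1$. For all small $\varepsilon$, minimality gives

$$\frac{V(g_+)+V(g_-)}2-V(g)\ge C\Big(\mathcal H(g)-\frac{\mathcal H(g_+)+\mathcal H(g_-)}2\Big)\ge\frac{C\varepsilon^2}2.$$

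The last step uses $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$.

Take $\varepsilon^2=2\Delta/C$. Then $L_{g_+}(x)+L_{g_-}(x)\ge2\Delta$ for every $x$. For any rule, one of the events $O_\pm=\{L_{g_\pm}(\hat x)\ge\Delta\}$ thus has probability at least $1/2$ when the data come from $g$. By symmetry, assume it is $O_+$.

Put $s=n\Delta/C$. Under $g$, the log-likelihood ratio $\Lambda=-\sum_j\log(1+\varepsilon z(t_j))$ has mean $(1+O(\varepsilon))s$ and variance $(1+O(\varepsilon))2s$, uniformly in $n$. By Chebyshev's inequality, it exceeds its mean by more than two standard deviations with probability at most $1/4$. Hence

$$\Pr\nolimits_{g_+}(O_+)=\mathbb E_g\big[e^{-\Lambda}\mathbf 1_{O_+}\big]\ge\tfrac14\exp\big(-(1+O(\varepsilon))(s+\sqrt{8s})\big).$$

For this to be at most $\delta$, we need $s\ge(1-o(1))\log(1/\delta)$ as $\Delta,\delta\to0$. Letting $C\uparrow c_*$ proves (12), including the case $c_*=\infty$. ■

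It remains to evaluate the constant for the OR channel.

**Proposition 7:** For the OR channel,

$$\frac1{c_*}=\min_{1/e<x<1/2}\Big[\frac1{x(1-x)\ell^2}+\frac1{x\alpha\ell}\Big], \tag{14}$$

and $0.01076<c_*<0.01079$. Consequently, $N_{\rm FP}/N_*\to c/c_*\approx3.28$ as $\Delta,\delta\to0$.

*Proof:* Let $1/c_0$ denote the minimum in (14). The factors $x$, $1-x$, $\alpha$ and $\ell$ are log-concave; for $\ell$ this follows from $(1-2x)\ell<1$. The bracket is therefore convex. Its values at $0.410$, $0.412$ and $0.414$ are within $0.01$ of $93.02$, $92.87$ and $93.00$. Hence $92.68<1/c_0<92.9$, and $c_0$ lies in the stated interval. We must show $c_*=c_0$.

Let $g$ have at least two support points and best response $y$. Let $\xi$ be a function on its support with sum zero. Along $g+\tau\xi$ at $\tau=0$, implicit differentiation gives

$$V''=\frac{\big(\sum_t\xi(t)\psi(y,t)\big)^2}{\mathbb E_gH(y,t)},\qquad \mathcal H''=-\sum_t\frac{\xi(t)^2}{g(t)}.$$

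Apply the Cauchy-Schwarz inequality, with equality for the admissible direction $\xi=g\,\psi(y,\cdot)$. This yields

$$c_*=\sup_g\frac{\mathbb E_g\psi(y,t)^2}{\mathbb E_gH(y,t)}. \tag{15}$$

Fix $x\in(1/e,1/2)$. For small $\varepsilon$, give the actions $\varepsilon$ and $1$ weights proportional to $\ell(x)$ and $-\psi(x,\varepsilon)$. The best response is then $x$. As $\varepsilon\to0$, the ratio in (15) tends to the reciprocal of the bracket in (14). Thus $c_*\ge c_0$.

For the reverse inequality, first let $y$ be an endpoint of $[1/e,1/2]$. Then $\psi(y,\cdot)$ has one sign and mean zero, so the ratio vanishes. For interior points, it suffices to prove

$$\psi^2\le c_0H+\nu\psi\quad\text{for all }t,\qquad\text{where }\nu=\ell-\frac{c_0}{x(1-x)\ell}, \tag{16}$$

and then take expectations at $x=y$.

If $\psi>0$, Proposition 1(a) gives $\psi-c_0H/\psi\le\nu$, which is (16). The case $\psi=0$ is immediate.

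If $\psi<0$, then (2) gives $|\psi|\le t\big(\alpha-(1/2-x)t\big)$. It follows that

$$\frac H{|\psi|}\ge\frac{1+\beta t}{x\alpha},\qquad\text{where }\beta=x+\frac{1/2-x}\alpha.$$

Also $|\psi|\le\alpha\min\{t,0.6\}$ by Proposition 1. So (16) follows once we show

$$\ell+\alpha\tau\le c_0\Big[\frac1{x(1-x)\ell}+\frac{1+\beta\tau}{x\alpha}\Big]\qquad\text{for }0\le\tau\le0.6. \tag{17}$$

Both sides are affine in $\tau$, and (17) holds at $\tau=0$ by the definition of $c_0$. Note that $\beta$ decreases in $x$. For $x\le0.427$, evaluation at $0.427$ gives $\alpha<0.15<c_0\beta/(x\alpha)$, which proves (17).

For $x\ge0.427$, we check $\tau=0.6$. The left side $\ell+0.6\alpha$ decreases in $x$. By Cauchy-Schwarz, the right side is at least

$$F(x)=\frac{0.01076\,\big(1+\sqrt{1+0.6\beta}\big)^2}{x\alpha+x(1-x)\ell}.$$

The denominator has derivative $\alpha+(1-2x)\ell>0$, so $F$ also decreases. The following three comparisons complete the proof.

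| Interval | $\ell+0.6\alpha$ at left end | $F$ at right end |
|---|---|---|
| $[0.427,\,0.435]$ | $<0.384$ | $>0.387$ |
| $[0.435,\,0.452]$ | $<0.363$ | $>0.365$ |
| $[0.452,\,0.5]$ | $<0.317$ | $>0.321$ |

■

### 3.4. Adaptive Opponent

In the bounded-memory model of [1], the user trains with $m$ possible actions, and the opponent's pmf depends on the last $N_h$ of them. There are $S=m^{N_h}$ memory states. The user fixes in advance a schedule that visits every state, and keeps a separate empirical pmf for each. The outage constraint must hold in each state separately, with the final response chosen from $[0,1]$.

**Proposition 8:** On the OR channel, let $\Delta<c$ and $\delta\le1/10$. The shortest schedule with which fictitious play meets these constraints against every such opponent has length exactly $S\,N_{\rm FP}(\Delta,\delta)$. With the robust rule, length $S\lceil c_*\log(2/\delta)/\Delta\rceil$ suffices.

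*Proof:* From any initial state, a de Bruijn cycle [16] visits each state once in every $S$ steps. Under a fixed schedule, the observations made in a given state are independent and identically distributed. Propositions 5 and 6 therefore give both upper bounds.

A schedule shorter than $S\,N_{\rm FP}$ visits some state fewer than $N_{\rm FP}$ times. Proposition 5 supplies a pmf for that state which violates the constraint. ■

## 4. NUMERICAL RESULTS

Table I evaluates our formulas at the tolerances used in [1], with $\delta=10^{-2}$ and $\Delta$ measured in bits. In these units $c=0.050970\ldots$ and $c_*<0.0156$. Every entry is a guarantee against all stationary opponents.

| Performance loss $\Delta$ | $10^{-3.5}$ | $10^{-4}$ | $10^{-4.5}$ | $10^{-5}$ |
|---|---|---|---|---|
| Fictitious play (exact) | 740 | 2345 | 7421 | 23471 |
| Robust rule (upper bound) | 262 | 827 | 2614 | 8266 |

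Table I. Worst-case learning durations

The figures in [1] concern one particular opponent with three actions, so they should be compared with Proposition 2. With the KL radius of $0.041233$ bits reported there, replacing the binomial factor by 2 lowers the bound from 582 to 186.

## 5. CONCLUSIONS

For outage levels up to $1/10$, the worst-case duration of fictitious play on the OR channel has the closed form (7). It is determined by the chance of missing a rare silent action. Hedging over a KL ball reduces the duration by an asymptotic factor of about 3.28, and no rule does better in that limit. For concave games with a scalar action, the optimal leading constant is the reciprocal of the mixability constant. We have not determined $N_*$ exactly at fixed $\Delta$ and $\delta$, nor $N_{\rm FP}$ for $\delta>1/10$.

## 6. REFERENCES

[1] Y. Su and M. van der Schaar, "How much learning is sufficient in interference games?"

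[2] J. Mardia, J. Jiao, E. Tánczos, R. D. Nowak, and T. Weissman, "Concentration inequalities for the empirical distribution of discrete distributions: beyond the method of types," *Information and Inference*, 2020.

[3] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inform. Theory*, 2020.

[4] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson, "Fast rates in statistical and online learning," *J. Mach. Learn. Res.*, 2015.

[5] N. A. Mehta, "Fast rates with high probability in exp-concave statistical learning," *Proc. AISTATS*, 2017.

[6] V. Vovk, "A game of prediction with expert advice," *J. Comput. System Sci.*, 1998.

[7] T. van Erven, M. D. Reid, and R. C. Williamson, "Mixability is Bayes risk curvature relative to log loss," *J. Mach. Learn. Res.*, 2012.

[8] B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn, "From data to decisions: distributionally robust optimization is optimal," *Management Science*, 2021.

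[9] R. Salač, M. Kupper, and T. Sutter, "Asymptotic optimality in data-driven decision making," arXiv:2507.15215, 2025.

[10] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, 1991.

[11] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith, "Combining e-values using demi-supermartingales," arXiv:2603.10329, 2026.

[12] J. Mourtada, "Estimation of discrete distributions in relative entropy, and the deviations of the missing mass," arXiv:2504.21787, 2025.

[13] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, 1984.

[14] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.*, 1996.

[15] J. Honda and A. Takemura, "An asymptotically optimal bandit algorithm for bounded support models," *Proc. COLT*, 2010.

[16] N. G. de Bruijn, "A combinatorial problem," *Proc. Koninklijke Nederlandse Akademie van Wetenschappen*, 1946.
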